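# A Sharp Complexity Bound for Optimization Problems with a Global Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the worst-case cost of minimizing a possibly nonconvex function whose Hessian is $L$-Lipschitz and whose gradient norm provides a global error bound with constant $\bar c$. Let $D$ bound the initial distance to the solution set, and put $\kappa=LD/\bar c$. For large $\kappa$, $\epsilon\le\bar c/L$ and unrestricted dimension, the number of derivative evaluations needed to come within $\epsilon$ of the solution set is of exact order $\kappa^{3/2}+\ln\ln(16\bar c/(L\epsilon))$. The lower bound holds for all randomized algorithms, even those using derivatives of every order. It is attained by the trust region method of Zhang, Wu and Zhang with exact Hessians and both exponents equal to $1/2$, after scaling by $L$ and capping the first step. If the error bound is replaced by the Polyak–Łojasiewicz inequality with the same constant, the sharp exponent is $3/4$ instead of $3/2$.

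**Keywords** Trust region method · Error bound · Singular solutions · Oracle complexity · Lower bound

## 1 Introduction

We study the problem
$$\min_{x\in R^n} f(x),\tag{1}$$
where $f$ has gradient $g$, Hessian $G$, minimum value $f^*$ and a nonempty set $X$ of global minimizers. We assume that
$$\|G(x)-G(y)\|\le L\|x-y\|,\qquad x,y\in R^n,\tag{2}$$
and in place of nonsingularity we use the error bound
$$\|g(x)\|\ge\bar c\,\operatorname{dist}(x,X).\tag{3}$$

Li et al. [5] showed that a local version of (3) suffices for fast convergence of regularized Newton methods on convex problems. Zhang, Wu and Zhang [12] obtained superlinear convergence, under convexity near the limit point, for a trust region method with shift $\|g_k\|^\rho$ and initial radius $\|g_k\|^\gamma$. Without convexity, cubic regularization converges quadratically under a local error bound [10]. Rebjock and Boumal [8] showed that near a minimizer of a $C^2$ function, (3) is equivalent, with an arbitrarily small loss in the constant, to the Polyak–Łojasiewicz (PL) inequality
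$$\|g(x)\|^2\ge2\bar c\,(f(x)-f^*).\tag{4}$$

These results describe the last iterations. We ask how far the method of [12] can be improved when all iterations are counted. For this purpose we let (3) hold everywhere. A lower bound for this smaller class also holds when the error bound is only local.

**Definition 1.1** Fix $L,\bar c,D>0$ with $\kappa=LD/\bar c\ge1$. The class $\mathcal E$ consists of the functions, in any dimension, that satisfy (2), satisfy (3) on $R^n$, and have $\operatorname{dist}(0,X)\le D$. For $\sqrt\kappa\le M/\bar c\le\kappa$, the class $\mathcal E_M$ consists of those $f\in\mathcal E$ with $\|G(x)\|\le M$ on $R^n$. The class $\mathcal P$ is defined like $\mathcal E$, with (4) in place of (3).

The global inequality (4) implies (3) with the same constant [8, Remark 2.10], so $\mathcal P\subset\mathcal E$.

**Definition 1.2** An algorithm starts at $x_0=0$. It chooses $x_k$ as a measurable function of a random seed and of the values and all existing derivatives of $f$ at $x_0,\dots,x_{k-1}$. It may know the parameters of the class. For a class $\mathcal C$, let $T(\mathcal C,\epsilon)$ be the least $k$ such that, in each dimension, some algorithm achieves $\min_{j\le k}\operatorname{dist}(x_j,X)\le\epsilon$ with probability at least $1/2$ for every $f\in\mathcal C$.

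Throughout, $0<\epsilon\le\bar c/L$ and
$$\ell(\epsilon)=\ln\ln\frac{16\bar c}{L\epsilon},\qquad H(\mathcal E)=\kappa^{3/2},\qquad H(\mathcal E_M)=\frac M{\bar c}\sqrt\kappa,\qquad H(\mathcal P)=\kappa^{3/4}.$$
We prove that, for $\kappa$ above an absolute constant, $T(\mathcal C,\epsilon)$ is of exact order $H(\mathcal C)+\ell(\epsilon)$ for all three classes. In particular:

- With exact Hessians, $\gamma=\rho=1/2$, scaling by $L$ and a capped first step, the method of [12] is optimal on each class up to an absolute factor.
- On $\mathcal E$, in high dimension, order $\kappa^{3/2}$ evaluations are needed even to reduce the initial distance by one percent.
- Although (3) and (4) are locally equivalent, the global term under (3) is the square of that under (4).

The closest lower bounds are the following. Arjevani, Shamir and Shiff [2] obtain the exponent $2/7$ and a double logarithm for deterministic second-order methods on strongly convex functions. Carmon et al. [3] show that finding a point with $\|g\|\le\delta$ requires order $D^3(L/\delta)^{3/2}$ evaluations, which is formally $\kappa^{3/2}$ when $\delta=\bar cD$. Their example hides a global minimizer near the origin and keeps nearly stationary points far from it, so it does not give a bound under (3). Yue, Fang and Lin [11] treat first-order methods under (4). Yudin and Gasnikov [9] treat Gauss–Newton-type methods for nonlinear systems. On the side of upper bounds, the exponent $3/4$ under (4) follows from the analysis of cubic regularization by Nesterov and Polyak [6].

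Our main contribution is the example behind the lower bound. It uses the chain technique of [3], in which one evaluation uncovers at most one coordinate. To keep the gradient of size $\bar cD$, each coordinate must move by about $D/\sqrt\kappa$. An ordinary chain therefore leaves the ball of radius $D$ after about $\kappa$ links. Our chain erases its earlier coordinates as it advances, and does so without violating (3) anywhere.

Section 2 gives the algorithm and its upper bound. Section 3 constructs the example, Sect. 4 derives the lower bounds, and Sect. 5 concludes. The letter $C$ denotes positive absolute constants, which may change from line to line.

## 2 Algorithm Model and Upper Bound

Write $g_k=g(x_k)$ and $G_k=G(x_k)$. The step $d_k$ is a global solution of
$$\min\ \Phi_k(d)=g_k^Td+\tfrac12d^T(G_k+Lt_kI)d\qquad\text{s.t.}\quad\|d\|\le t_k.\tag{5}$$

**Algorithm 2.1**

Step 0. Set $x_0=0$ and $k=0$.

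Step 1. If $g_k=0$, stop. Otherwise put $t_k=(\|g_k\|/L)^{1/2}$. If $k=0$, replace $t_0$ by $\min\{t_0,2D\}$.

Step 2. Solve (5), set $x_{k+1}=x_k+d_k$, increase $k$ by one and return to Step 1.

Apart from the cap on $t_0$, this is the method of [12] applied to $f/L$, with exact Hessians and $\gamma=\rho=1/2$. We omit its ratio test, which is always passed by (8) below.

Jiang et al. [4] analyze the same square-root scaling for finding stationary points. They show that each step either decreases $f$ substantially or contracts the gradient. Lemma 2.1 follows their idea, and also charges any growth of the gradient to the decrease in $f$. This avoids a logarithmic factor.

The algorithm is invariant under replacing $f$ by $(L^2/\bar c^3)f(\bar cx/L)$. In the lemmas and proofs of this section we therefore take $L=\bar c=1$ and $D=\kappa$. Let $f\in\mathcal E$, $e_k=f(x_k)-f^*$ and $r_k=\operatorname{dist}(x_k,X)$.

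By the optimality conditions for (5) [7, Theorem 4.1], there is $\lambda_k\ge0$ with
$$(G_k+(t_k+\lambda_k)I)d_k=-g_k,\qquad G_k+(t_k+\lambda_k)I\succeq0,\qquad\lambda_k(t_k-\|d_k\|)=0.$$
Together with (2), this gives
$$\|g_{k+1}\|\le(t_k+\lambda_k)\|d_k\|+\tfrac12\|d_k\|^2\le\tfrac32(t_k+\lambda_k)\|d_k\|.\tag{6}$$

**Lemma 2.1** *The sequence $e_k$ is nonincreasing. If $t_k^2=\|g_k\|$ and $g_{k+1}\ne0$, then*
$$\log_2\frac{\|g_{k+1}\|}{\|g_k\|}\le-1+27\,\frac{e_k-e_{k+1}}{\|g_k\|^{3/2}}.\tag{7}$$

*Proof* The optimality conditions give $\Phi_k(d_k)\le-\frac12\lambda_k\|d_k\|^2$. By Taylor's formula,
$$e_{k+1}-e_k\le\Phi_k(d_k)-\tfrac12t_k\|d_k\|^2+\tfrac16\|d_k\|^3\le\Phi_k(d_k)-\tfrac13t_k\|d_k\|^2.\tag{8}$$
Hence, by (6),
$$e_k-e_{k+1}\ge\tfrac13(t_k+\lambda_k)\|d_k\|^2\ge\tfrac29\|g_{k+1}\|\,\|d_k\|.$$
Put $\nu=2\|g_{k+1}\|/\|g_k\|$. If $\|d_k\|<t_k/3$, then $\lambda_k=0$ and (6) gives $\nu\le1$. Otherwise $\log_2\nu\le\nu\le27(e_k-e_{k+1})/t_k^3$. Both cases give (7). □

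**Lemma 2.2** *If $t_k\ge2r_k>0$, then $\|d_k\|\le\frac32r_k$ and $\|g_{k+1}\|\le\frac94t_kr_k$.*

*Proof* Let $\hat x_k$ be a point of $X$ nearest to $x_k$. Since $G(\hat x_k)\succeq0$, we have $G_k\succeq-r_kI$. Thus $G_k+t_kI\succeq r_kI$ and $\|(G_k+t_kI)^{-1}G_k\|\le1$. Also $g_k=G_k(x_k-\hat x_k)+\xi$ with $\|\xi\|\le r_k^2/2$. The unconstrained minimizer of $\Phi_k$ therefore has norm at most $\frac32r_k<t_k$. So it equals $d_k$, and (6) applies with $\lambda_k=0$. □

**Theorem 2.1** *Let $\mathcal C$ be $\mathcal E$, $\mathcal E_M$ or $\mathcal P$, and let $0<\epsilon\le\bar c/L$. For every $f\in\mathcal C$, Algorithm 2.1 reaches $\operatorname{dist}(x_k,X)\le\epsilon$ within $C(H(\mathcal C)+\ell(\epsilon))$ iterations.*

*Proof* If the algorithm stops, then $x_k\in X$ by (3). The trapezoidal rule for the derivative of $f$ along $[\hat x_k,x_k]$ gives
$$e_k\le\tfrac12\|g_k\|r_k+\tfrac1{12}r_k^3.\tag{9}$$

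Put $k_0=0$ if $\|g_0\|\le4\kappa^2$, and $k_0=1$ otherwise. In the second case $t_0=2\kappa$ and Lemma 2.2 applies. In both cases
$$r_{k_0}\le\tfrac52\kappa,\qquad\|g_{k_0}\|\le\tfrac92\kappa^2,\qquad e_{k_0}\le C\kappa^3,$$
and $t_k^2=\|g_k\|$ for $k\ge k_0$. On $\mathcal E_M$ we also have $e_k\le Mr_k^2/2$, so $e_{k_0}\le CM\kappa^2$.

Suppose that $\|g_j\|\ge1/12$ for $k_0\le j\le k$. Then (3) and (9) give $e_j\le7\|g_j\|^3$. On $\mathcal E_M$ we have $e_j\le M\|g_j\|^2$, and on $\mathcal P$ we have $e_j\le\|g_j\|^2$. Thus $\|g_j\|^{-3/2}\le Ae_j^{\sigma-1}$, where
$$(A,\sigma)=(3,\tfrac12),\quad(M^{3/4},\tfrac14),\quad(1,\tfrac14)$$
for $\mathcal E$, $\mathcal E_M$ and $\mathcal P$ respectively. By concavity, $(e_j-e_{j+1})e_j^{\sigma-1}\le(e_j^\sigma-e_{j+1}^\sigma)/\sigma$. Summing (7) over $k_0\le j<k$ yields
$$k-k_0\le\log_2(54\kappa^2)+108Ae_{k_0}^\sigma\le CH(\mathcal C).$$

Hence $\|g_k\|<1/12$ for some $k$ with $k_0\le k\le CH(\mathcal C)$. At such an iterate $2r_k\le2t_k^2\le t_k$, so Lemma 2.2 gives $6\|g_{k+1}\|\le(6\|g_k\|)^{3/2}$. By induction, $r_{k+i}\le\|g_{k+i}\|\le2^{-(3/2)^i}$. A further $C\ell(\epsilon)$ iterations therefore suffice. □

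## 3 A Chain with a Global Error Bound

The following notion is the robust zero-chain of [3].

**Definition 3.1** A function $W:R^N\to R$ is a *$\tau$-chain* if, for each $i$, $W(y)=W(y_1,\dots,y_i,0,\dots,0)$ whenever $|y_i|,\dots,|y_N|<\tau$.

Fix three $C^\infty$ functions on $R$:

- $\theta$ is nondecreasing, with $\theta=0$ on $(-\infty,1]$ and $\theta=1$ on $[2,\infty)$.
- $\varphi$ is nondecreasing, with $0\le\varphi\le6$, $\varphi'=1$ on $[-2,2]$ and $\varphi'=0$ outside $(-3,3)$.
- $\chi(t)=\exp(-t/(1-t))$ for $t<1$, and $\chi(t)=0$ for $t\ge1$.

Note that
$$-\chi'\ge\chi\ \text{ on }[0,\infty),\qquad9\chi\ge3\ \text{ on }[0,\tfrac12].\tag{10}$$

Let $m\ge32$ and $1\le K\le m^2$ be integers, and put $s=1/m$ and $N=Km$. Then
$$Ks^2\le1,\qquad8Ks^3\le\tfrac14.\tag{11}$$
Define
$$\psi(t)=\int_{-\infty}^t\theta(v/s)\,dv,\qquad p(t)=6\int_{-\infty}^t(t-v)\psi(v)\,dv.$$
Both vanish for $t\le s$. With $t_+=\max\{t,0\}$, we have $(t-2s)_+\le\psi(t)\le t_+$. Hence
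$$(t-2s)_+^3\le p\le t_+^3,\qquad0\le p'\le3t_+^2,\qquad0\le p''\le6t_+,\qquad0\le p'''\le6.\tag{12}$$
In particular $p(2)>1$. By convexity, $p(t)\le tp'(t)$ for $t\ge0$.

Split $y\in R^N$ into consecutive blocks $z^1,\dots,z^K\in R^m$. We call the last coordinate $u_j=y_{jm}$ of block $j$ its *marker*, and we set $u_0=2$. Define
$$h(z)=s\varphi(z_1/s)+s\sum_{i=2}^m\theta(z_{i-1}/s)\varphi(z_i/s),$$
$$Q_j=13-\varphi(\psi(u_j))-\theta(u_j)h(z^{j+1})\quad(0\le j<K),\qquad S_j=\sum_{l=j+1}^Kp(u_l)\quad(0\le j\le K).$$
Then $0\le h\le6$ and $1\le Q_j\le13$. Our example is
$$F(y)=\tfrac12\|y\|^2+W(y),\qquad W(y)=9\Big[\sum_{j=0}^{K-1}\chi(S_j)Q_j-\psi(u_K)+\sum_{i=1}^N\psi(-y_i)\Big].\tag{13}$$

Informally, a marker that has reached $2s$ is pushed on past $2$. This switches on the short chain $h$ in the next block. It also switches off all earlier stages through the weights $\chi(S_j)$, and the quadratic term then returns their coordinates to zero. Smooth cutoffs depending on the tail of a chain were used in [1] for a different purpose, namely to build stochastic gradient estimators.

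**Lemma 3.1** *$W$ is a $C^\infty$ $s$-chain with bounded gradient, and*
$$\|\nabla^2W\|\le C(K+m),\qquad\|\nabla^3W\|\le Cm^2.$$

*Proof* Suppose that $|y_i|,\dots,|y_N|<s$, and let $l>i$. The quantities $\psi(\pm y_l)$, $p(y_l)$, $\theta(y_l)$ and $\theta(y_l/s)$ vanish. The only other occurrence of $y_l$ is in $\varphi(y_l/s)$. This is multiplied by $\theta(y_{l-1}/s)$ or $\theta(y_{l-1})$, both of which vanish. So $W$ is an $s$-chain.

By (11) and (12),
$$S_j\le1\quad\Longrightarrow\quad\sum_{l>j}(u_l)_+^3\le4(S_j+8Ks^3)\le5.\tag{14}$$
Since $S_j$ is separable, (12) and (14) bound its first three derivatives by $C$ on $\{S_j\le1\}$. For example, $\|\nabla S_j\|^2\le9\sum_{l>j}(u_l)_+^4\le C$. Hence the first three derivatives of $\chi(S_j)$ are bounded by $C$ everywhere.

Let $w$ be a unit vector, and let $w^j$ be its restriction to the coordinates on which $Q_j$ depends. Then $\sum_j\|w^j\|^2\le2$. Each coordinate occurs in at most two summands of $h$. The derivatives of order $b\in\{1,2,3\}$ of these summands and of $\psi$ are bounded by $Cm^{b-1}$. The directional derivatives of $Q_j$ therefore satisfy
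$$|\partial_wQ_j|\le C\sqrt m\,\|w^j\|,\qquad|\partial_w^2Q_j|\le Cm\|w^j\|^2,\qquad|\partial_w^3Q_j|\le Cm^2\|w^j\|^3.$$
By Leibniz's rule, $\nabla W$ is bounded and
$$|\partial_w^2W|\le C(K+\sqrt{Km}+m),\qquad|\partial_w^3W|\le C(K+\sqrt{Km}+m+m^2).$$
A symmetric multilinear form attains its norm on the diagonal, and $K\le m^2$. The stated bounds follow. □

**Lemma 3.2** *There is an absolute constant $a\in(0,\frac12]$ such that, with $y^*=(0,\dots,0,9)$,*
$$\|\nabla F(y)\|\ge a\|y-y^*\|\qquad\text{for all }y\in R^N.$$

*Proof* Write $\Gamma=\|\nabla F(y)\|$ and $\partial_iF=y_i-P_i$. Each $Q_j$ is positive and nonincreasing in every coordinate, and each $S_j$ is nondecreasing. Thus
$$\frac{P_i}9=\sum_{j<K}\chi(S_j)|\partial_iQ_j|+\sum_{j<K}|\chi'(S_j)|\,Q_j\,\partial_iS_j+\psi'(-y_i)+\mathbf 1_{\{i=N\}}\psi'(y_N),\tag{15}$$
and every term on the right is nonnegative.

If $u_K\ge2$, then $S_j>1$ for all $j<K$. In that case $\partial_NF=y_N-9$, and $|\partial_iF|=|y_i-9\psi'(-y_i)|\ge|y_i|$ for $i<N$. Hence $\Gamma\ge\|y-y^*\|$.

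Now assume that $u_K<2$. It suffices to prove $\Gamma\ge1$ and $\|y\|\le C\Gamma$. The sequence $S_j$ is nonincreasing and $S_K=0$. Let $q$ be the least index with $S_q\le\frac12$, and put
$$J=\{l\ge q:\ 2s\le u_l<2\},\qquad\Omega=\sum_{j<q}|\chi'(S_j)|.$$
Note that $0\notin J$, and that $u_l<2$ for all $l>q$.

Let $l\in J$. If $l<K$, the term $\varphi(\psi(u_l))$ contributes $9\chi(S_l)\ge3$ to $P_{lm}$. If $l=K$, the last term of (15) contributes $9$. The second sum in (15) contributes at least $\Omega p'(u_l)$. Since $u_l<2$, we obtain
$$-\partial_{lm}F\ge1+\Omega p'(u_l),\qquad l\in J.\tag{16}$$

(i) *We show that $\Gamma\ge1$.* By (16) we may assume $J=\emptyset$. Let $j\ge0$ be the largest index with $u_j\ge2s$. Then $S_j\le8Ks^3\le\frac14$, so $j\ge q$. Since $j\notin J$, we have $u_j\ge2$, and hence $j<K$.

Let $y_i$ be the first coordinate of $z^{j+1}$ that is less than $2s$. It exists because $u_{j+1}<2s$. If $y_i\ge-2s$, then $|\partial_iQ_j|\ge1$, so $P_i\ge3$ by (10). If $y_i<-2s$, then $P_i\ge9\psi'(-y_i)=9$. In both cases $-\partial_iF\ge1$.

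(ii) *We show that*
$$|J|+\Omega/4\le\Gamma^2.\tag{17}$$
Squaring and summing (16) gives
$$\Gamma^2\ge|J|+2\Omega\sum_{l\in J}p'(u_l).$$
This proves (17) if $\Omega=0$. If $\Omega>0$, then $q\ge1$ and $\frac12<S_{q-1}<1$, so $u_l<2$ for every $l\ge q$. Markers below $2s$ contribute at most $\frac14$ to $S_{q-1}$. Therefore
$$2\sum_{l\in J}p'(u_l)\ge\sum_{l\in J}p(u_l)\ge\tfrac14,$$
and (17) follows.

(iii) Let $\mathcal I$ be the set of indices $i$ with $y_i>0$, excluding those of the markers $u_l$ with $l\ge q$. *We bound the coordinates outside $\mathcal I$.*

If $y_i\le0$, then $|y_i|\le|\partial_iF|$, so these coordinates contribute at most $\Gamma^2$ to $\|y\|^2$. Markers in $(0,2s)$ contribute at most $4Ks^2\le4$. Markers indexed by $J$ contribute at most $4|J|$.

Only the marker $u_q$ can remain, and only when $1\le q<K$ and $u_q\ge2$. Then $S_j>1$ for all $j<q$. If $u_q\ge4$, we also have $\partial_{qm}Q_q=0$, so $P_{qm}=0$. Hence $u_q\le\max\{4,\Gamma\}$. By (i) and (17),
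$$\sum_{i\notin\mathcal I}y_i^2\le C\Gamma^2.\tag{18}$$

(iv) *We bound the coordinates in $\mathcal I$.* For $i\in\mathcal I$, only the two sums in (15) can be nonzero.

All first partial derivatives of $Q_j$ are bounded by $C$. The derivative with respect to $u_j$ vanishes when $u_j\ge4$. The derivative with respect to any of the $m$ coordinates of $z^{j+1}$ vanishes when that coordinate is at least $3s$. Thus
$$\sum_{i\in\mathcal I}y_i|\partial_iQ_j|\le C.$$
For $j\ge q$, the marker $u_j$ is excluded from $\mathcal I$, so this sum has the factor $\theta(u_j)$. It then vanishes unless $j\in J\cup\{q\}$. For the indices $j<q$, (10) gives $\sum_{j<q}\chi(S_j)\le\Omega$.

Next,
$$\sum_{i\in\mathcal I}y_i\,\partial_iS_j=\sum_{j<l<q}(u_l)_+\,p'(u_l).$$
This is zero for $j\ge q$. By (12) and (14), it is at most $15$ whenever $\chi'(S_j)\ne0$. Substituting these estimates into (15), and using (i) and (17), we get
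$$\sum_{i\in\mathcal I}y_iP_i\le C(1+|J|+\Omega)\le C\Gamma^2.$$
Consequently
$$\|y_{\mathcal I}\|^2=\sum_{i\in\mathcal I}y_i\,\partial_iF+\sum_{i\in\mathcal I}y_iP_i\le\|y_{\mathcal I}\|\,\Gamma+C\Gamma^2,$$
so $\|y_{\mathcal I}\|\le C\Gamma$. Together with (18), this completes the proof. □

## 4 Lower Bounds

We first hide a chain in a random subspace. The argument is adapted from [3]. Distant queries are handled by a cutoff, which preserves the error bound.

**Lemma 4.1** *Let $W\in C^\infty(R^N)$ be a $\tau$-chain with bounded gradient, $\|\nabla^2W\|\le\Lambda_2$ and $\|\nabla^3W\|\le\Lambda_3$. Suppose that $\|y+\nabla W(y)\|\ge a\|y-y^*\|$ on $R^N$, where $0<a\le\frac12$ and $y_N^*>\tau$. Then, for all sufficiently large $n$ and every algorithm on $R^n$, there is $f\in C^\infty(R^n)$ with a unique minimizer $x^*$ such that:*

(i) *$\|x^*\|=\|y^*\|$, and on $R^n$*
$$\|g(x)\|\ge a\|x-x^*\|,\qquad\|G(x)\|\le\Lambda_2+2,\qquad\|\nabla^3f(x)\|\le\Lambda_3+1;$$

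(ii) *with probability at least $2/3$, $\|x_k-x^*\|\ge y_N^*-\tau$ for all $k<N$.*

*Proof* For an $n\times N$ matrix $V$ with orthonormal columns $v_1,\dots,v_N$, and for $R\ge1$, put
$$f_V(x)=\tfrac12\|x\|^2+\zeta(x)W(V^Tx),\qquad\zeta(x)=1-\theta(\|x\|^2/R^2),\qquad x^*=Vy^*.$$
Let $C_W$ denote constants depending only on $W$. We have $\|\nabla^b\zeta\|\le CR^{-b}$ for $b\le3$, and $|W(V^Tx)|\le C_WR$ on the support of $\zeta$. Hence
$$\|\nabla f_V(x)-x\|\le C_W,\qquad\|\nabla^2f_V\|\le1+\Lambda_2+C_W/R,\qquad\|\nabla^3f_V\|\le\Lambda_3+C_W/R.$$
Fix $R\ge1+2C_W+\|y^*\|$. For $\|x\|\ge R$,
$$\|\nabla f_V(x)\|\ge\|x\|-C_W\ge\tfrac12\|x-x^*\|.$$
For $\|x\|<R$ and $y=V^Tx$, we have the orthogonal decomposition
$$\nabla f_V(x)=V(y+\nabla W(y))+(I-VV^T)x,$$
which gives $\|\nabla f_V(x)\|\ge a\|x-x^*\|$. The function $f_V$ is coercive, so it has a minimizer, and this can only be $x^*$. Thus (i) holds for every $V$.

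Choose $V$ uniformly at random and fix the seed of the algorithm. Let $f_V^i$ be obtained from $f_V$ by replacing $v_{i+1},\dots,v_N$ by zero. Define an auxiliary run $\tilde x_0,\dots,\tilde x_{N-1}$ by answering the query $\tilde x_k$ with the value and derivatives of $f_V^{k+1}$. Then $\tilde x_k$ depends only on $v_1,\dots,v_k$.

Given these vectors, each $v_l$ with $l>k$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives
$$\Pr\big(\|\tilde x_k\|\le2R,\ |v_l^T\tilde x_k|\ge\tau\big)\le\frac{4R^2}{\tau^2(n-N)},\qquad0\le k<l\le N.$$
If $n\ge N+12N^2R^2/\tau^2$, then with probability at least $2/3$ none of these events occurs.

In that case $f_V=f_V^{k+1}$ near $\tilde x_k$ for every $k<N$. This follows from the chain property if $\|\tilde x_k\|\le2R$, and from the vanishing of $\zeta$ otherwise. By induction, the true run on $f_V$ satisfies $x_k=\tilde x_k$. Moreover, either $\|x_k\|>2R$ or $|v_N^Tx_k|<\tau$, and each alternative implies $\|x_k-x^*\|\ge y_N^*-\tau$. Averaging over the seed and applying Fubini's theorem gives a matrix $V$ for which (ii) holds. □

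**Theorem 4.1** *There are absolute constants $\kappa_0,c_0>0$ with the following property. Let $\kappa\ge\kappa_0$, and let $\mathcal C$ be $\mathcal E$, $\mathcal E_M$ or $\mathcal P$. In every sufficiently large dimension, for every algorithm there is a $C^\infty$ function $f\in\mathcal C$ with $\operatorname{dist}(0,X)=D$ such that, with probability at least $2/3$,*
$$\operatorname{dist}(x_k,X)>0.99D\qquad\text{for all }k<c_0H(\mathcal C).$$

*Proof* Let $f$ be given by Lemma 4.1. Then $f(x)-f^*\le\frac12(\Lambda_2+2)\|x-x^*\|^2$, so $f$ satisfies (4) with constant $a^2/(\Lambda_2+2)$. Passing to $\alpha\beta^2f(x/\beta)$ multiplies all distances by $\beta$ and gives the following constants:
$$\begin{array}{c|c|c|c}\text{error bound}&\text{PL inequality}&\text{bound on }\|G\|&\text{Lipschitz constant of }G\\\hline\alpha a&\alpha a^2/(\Lambda_2+2)&\alpha(\Lambda_2+2)&\alpha(\Lambda_3+1)/\beta\end{array}\tag{19}$$
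An algorithm for the rescaled functions defines one for the original functions, so Lemma 4.1(ii) carries over.

Take $W$ from (13) and $\beta=D/9$. By Lemmas 3.1 and 3.2, with probability at least $2/3$ the first $N=Km$ iterates stay at distance at least $(1-s/9)D>0.99D$ from the minimizer. It remains to choose $\alpha$, $m$ and $K$. Below, $c>0$ is a sufficiently small absolute constant.

For $\mathcal E$, take $\alpha=\bar c/a$. By (19), membership follows from $Cm^2\le\kappa$. Choose $m=\lfloor c\sqrt\kappa\rfloor$ and $K=m^2$.

For $\mathcal E_M$, keep these $\alpha$ and $m$, and choose $K=\lfloor m^2M/(\bar c\kappa)\rfloor\le m^2$. The additional requirement is $C(K+m)\le M/\bar c$. It holds because $K\le c^2M/\bar c$ and $m\le cM/\bar c$.

For $\mathcal P$, take $K=m^2$ and $\alpha=\bar c(\Lambda_2+2)/a^2\le Cm^2\bar c$. Membership follows from $Cm^4\le\kappa$. Choose $m=\lfloor c\kappa^{1/4}\rfloor$.

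If $\kappa_0$ is large enough, then in all three cases $m\ge32$, $K\ge1$ and $Km\ge c_0H(\mathcal C)$. □

The next lemma supplies the double logarithm. For deterministic second-order methods, a bound of this form appears in [2].

**Lemma 4.2** *If $\kappa\ge36^2$, then $T(\mathcal C,\epsilon)\ge\ell(\epsilon)/\ln4-C$ for each of the three classes.*

*Proof* For $0<b\le\frac12$, put $\tau_i=b^{4^i}$. With the convention $y_0=\tau_0$, define
$$W(y)=-\sum_{i=1}^N\tau_i\,\theta(4y_{i-1}/\tau_{i-1})\,\varphi(y_i).$$
This is a $(\tau_N/4)$-chain. The first three derivatives of its $i$th term are bounded by $C\tau_i\tau_{i-1}^{-3}=C\tau_{i-1}$. Fix $b$, independently of $N$, so that these bounds sum to at most $\frac12$.

Then $\frac12\|y\|^2+W$ is strongly convex with modulus $\frac12$. Its gradient vanishes at $y^*=(\tau_1,\dots,\tau_N)$, and $\|y^*\|\le1$. Apply Lemma 4.1 with $a=\frac12$ and $\Lambda_2=\Lambda_3=1$, and rescale with $\alpha=12\bar c$ and $\beta=24\bar c/L$. By (19), the resulting function lies in all three classes.

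With probability at least $2/3$, the first $N$ iterates are at distance at least $18\bar c\tau_N/L$ from its minimizer. Hence $T(\mathcal C,\epsilon)\ge N$ whenever $b^{4^N}\ge L\epsilon/(16\bar c)$. Taking logarithms twice proves the lemma. □

**Theorem 4.2** *There are absolute constants $\kappa_1,c_1,C_1>0$ such that, for $\kappa\ge\kappa_1$, $0<\epsilon\le\bar c/L$ and each class $\mathcal C\in\{\mathcal E,\mathcal E_M,\mathcal P\}$ of Definition 1.1,*
$$c_1\big(H(\mathcal C)+\ell(\epsilon)\big)\le T(\mathcal C,\epsilon)\le C_1\big(H(\mathcal C)+\ell(\epsilon)\big).$$
*Algorithm 2.1 attains the upper bound.*

*Proof* The upper bound is Theorem 2.1. Since $\epsilon\le D/\kappa<0.99D$, Theorem 4.1 gives $T(\mathcal C,\epsilon)\ge c_0H(\mathcal C)$. Average this with the bound of Lemma 4.2, and take $\kappa_1$ large enough to absorb the additive constant. □

**Remark** (i) The lower bounds persist for singular solution sets of any prescribed dimension $r$. Add $r$ variables on which $f$ does not depend. No constant changes, $X$ becomes an affine subspace of dimension $r$, and any algorithm for the new problem defines one for the old.

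(ii) The proof of Theorem 2.1 uses (3) only at the iterates. For the bound $\kappa^{3/2}+\ell(\epsilon)$, it is therefore enough that (3) holds on the level set $\{x:f(x)\le f(0)\}$. The algorithm does not need to know $\bar c$ or $M$.

## 5 Conclusion and Discussions

Under a Lipschitz Hessian and a global error bound, for large $\kappa$ and unrestricted dimension, the version of the method of [12] given in Algorithm 2.1 uses an optimal number of evaluations up to an absolute factor. Other exponents, other radius rules, randomization and higher derivatives can improve its worst case only by a constant. The sharp exponent of $\kappa$ is $3/2$ under the error bound and $3/4$ under the PL inequality, so the two conditions cannot be exchanged in a global analysis without changing the constant.

Our lower bounds require a dimension that grows with $\kappa$ and $1/\epsilon$, and we do not determine the complexity in fixed dimension. We also leave open Hessian bounds with $M/\bar c<\sqrt\kappa$, and classes defined by a Lipschitz derivative of order three or more. For the latter, the same approach would need more than $m^2$ blocks, and the estimate of the small markers in Lemma 3.2 would have to be replaced.

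## References

1. Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Srebro, N., Woodworth, B.: Lower bounds for non-convex stochastic optimization. Math. Program. **199**, 165–214 (2023)
2. Arjevani, Y., Shamir, O., Shiff, R.: Oracle complexity of second-order methods for smooth convex optimization. Math. Program. **178**, 327–360 (2019)
3. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
4. Jiang, Y., He, C., Zhang, C., Ge, D., Jiang, B., Ye, Y.: Beyond nonconvexity: a universal trust-region method with new analyses. arXiv:2311.11489
5. Li, D.H., Fukushima, M., Qi, L., Yamashita, N.: Regularized Newton methods for convex minimization problems with singular solutions. Comput. Optim. Appl. **28**, 131–147 (2004)
6. Nesterov, Y., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Math. Program. **108**, 177–205 (2006)
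7. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)
8. Rebjock, Q., Boumal, N.: Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096
9. Yudin, N., Gasnikov, A.: Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355
10. Yue, M.-C., Zhou, Z., So, A.M.-C.: On the quadratic convergence of the cubic regularization method under a local error bound condition. SIAM J. Optim. **29**, 904–932 (2019)
11. Yue, P., Fang, C., Lin, Z.: On the lower bound of minimizing Polyak–Łojasiewicz functions. arXiv:2212.13551
12. Zhang, J., Wu, L., Zhang, X.: A trust region method for optimization problem with singular solutions. Appl. Math. Optim. **56**, 379–394 (2007)
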